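\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\GTS}{\ensuremath{\mathsf{GTS}}}
\newcommand{\HFL}{\ensuremath{\mathsf{HFL}}}
\newcommand{\HFLP}{\ensuremath{\mathsf{HFL}^{\Pi}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\rs}{{\upharpoonright}}
\newcommand{\WO}{\mathrm{WO}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Next}{Next}

\begin{document}
\title{Bounded game-theoretic semantics for\\ higher-order fixed points and Borel games}
\author{Claude}
\date{Autonomous unpublished manuscript}
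\maketitle

\begin{abstract}
\noindent
Hella, Kuusisto and R\"onnholm replaced the parity condition of the modal mu-calculus by ordinal clocks, so that every play is finite, and proved that clock values below $\kappa^+$ give the standard semantics on models of cardinality $\kappa$. We extend their theorem to higher-order modal fixed point logic with countable product types. For infinite $\kappa$, the bound $\kappa^+$ remains valid at all types, although the fixed point iterations need not have converged by then. We also show that for each Borel winning condition over finitely many colours, a single sentence of this logic defines the winning region in all arenas. This gives a proof of Borel determinacy from the Knaster--Tarski theorem. Finally, we consider arbitrary clocking rules that use ordinals only through comparisons. No such rules are correct, for all sufficiently large clock bounds, for an analytic-hard or coanalytic-hard condition. Assuming projective determinacy, they exist exactly for the Borel conditions.
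\end{abstract}

\section{Introduction}

The usual game-theoretic semantics (\GTS) of the modal $\mu$-calculus \cite{Kozen} has infinite plays, which are decided by a parity condition. In the \emph{bounded} \GTS{} of Hella, Kuusisto and R\"onnholm \cite{HKR}, the players instead attach ordinals below a bound $\Gamma$ to fixed point formulae and lower them at each unfolding, so all plays are finite. The main theorem of \cite{HKR} identifies this semantics with the compositional one in which every fixed point iteration is stopped at stage $\Gamma$. Consequently it is the standard semantics on models of cardinality $\kappa$ whenever $\Gamma\geq\kappa^+$.

\paragraph{The aims and results of this article.}

We ask how far this theorem extends, and prove three results.

First, we extend it to the logic \HFLP, which is higher-order modal fixed point logic \HFL{} \cite{VV} with countable products added to its types. For every $\Gamma$, all plays are finite and the game agrees with the $\Gamma$-bounded compositional semantics (Theorem~\ref{thm:equiv}). If $\kappa$ is infinite and every state has at most $\kappa$ successors, then every $\Gamma\geq\kappa^+$ gives the standard semantics (Theorem~\ref{thm:standard}). On infinite models the higher types thus require no increase of the bound. The argument of \cite{HKR}, that all iterations have converged at stage $\kappa^+$, is not available here (Example~\ref{ex:long}). We count the ordinals used by a strategy instead.

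Second, we show that the extended theorem covers all Borel games, where the original one covers parity games. For each Borel winning condition over a finite set of colours, we construct a sentence that defines the winning region in every arena (Theorem~\ref{thm:borel}). The sentence is one greatest fixed point applied to one least fixed point. The proof does not assume Martin's Borel determinacy theorem \cite{Martin75}, and so it gives another proof of that theorem.

Third, we show where the method stops. We allow any rules under which the players declare ordinals, the ordinals are compared with each other, and all plays are finite. If a condition is hard for the analytic or for the coanalytic sets, then no such rules give the right winner in every arena for all sufficiently large $\Gamma$ (Theorem~\ref{thm:limit}). Under projective determinacy it follows that a condition can be replaced by clocks in this sense if and only if it is Borel (Corollary~\ref{cor:exact}). This corollary is the only result of the article that uses an assumption beyond ZFC.

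\paragraph{Further motivation.}

The article \cite{HKR} ends by asking for a better understanding of how ordinals reduce general games to well-founded alternating reachability games. Corollaries~\ref{cor:clock} and~\ref{cor:exact} answer one precise form of that question. Another motivation is the programme of proving determinacy by writing winning regions as fixed points. Emerson and Jutla \cite{EJ} carried it out for parity games. Transfinite fixed point formulae over sets of states reach the $\Delta^0_3$ conditions, by Bradfield, Duparc and Quickert \cite{BDQ}; see also the recent treatment of Jutla \cite{Jutla}. Theorem~\ref{thm:borel} continues the programme through the whole Borel hierarchy by raising the types.

\paragraph{Remarks on related work.}

The closest earlier extension of \cite{HKR} is the countdown $\mu$-calculus of Ko\l{}odziejski and Klin \cite{KK}. It has fixed points over finite tuples of sets, each with its own ordinal bound or with none. Theorem~\ref{thm:equiv} includes the formulae of that calculus in which every operator has a bound. Games for \HFL{} on finite models appear in \cite{ALS}. Games with infinite plays for higher-order fixed points were studied by Bruse \cite{Bruse} and Tsukada \cite{Tsukada}, and the idea of following a chain of unfoldings comes from that line of work. Serre \cite{Serre} solved pushdown games with particular conditions of arbitrarily high finite Borel rank.

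Several of our tools are classical. Ordinal annotations of fixed points occur as signatures \cite{SE} and in sized types \cite{HPS}, and our termination proof is Tait's method \cite{Tait}. Ordinals certify general winning conditions in Martin's auxiliary games \cite{Martin70} and in program verification \cite{Vardi}. Once Borel determinacy is known, those methods already supply some system of clocks for each Borel condition. What we add on this side is the defining sentence, the independent proof and the converse. The sentence runs a procedure of guessing and revising, related to Coquand's backtracking games \cite{Coquand} and to iterated priority arguments \cite{Ash,DGHT}; Martin's original proof \cite{Martin75} also uses a priority argument. The converse uses a boundedness game of the kind introduced by Solovay.

\section{Preliminaries}

\subsection{Syntax}

The \emph{types} and \emph{formulae} of \HFLP{} are generated inductively by
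\begin{align*}
\tau ::={}& o \mid \tau\to\tau \mid \textstyle\prod_{i\in I}\tau_i,\\
\varphi ::={}& p\mid\neg p\mid X\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X.\varphi\mid\nu X.\varphi\\
&\mid \lambda X.\varphi\mid\varphi\,\varphi\mid\langle\varphi_i\rangle_{i\in I}\mid\varphi[i].
\end{align*}
Here $I$ is a nonempty countable set, $p$ is a proposition symbol and $X$ is a typed variable. Syntax trees may be infinite, but they are well-founded.

Literals have type $o$, and the connectives and modalities take formulae of type $o$ to formulae of type $o$. Abstraction and application are typed as usual. If each $\varphi_i$ has type $\tau_i$, then the tuple $\langle\varphi_i\rangle_{i\in I}$ has type $\prod_{i\in I}\tau_i$. If $\varphi$ has this product type, then the projection $\varphi[i]$ has type $\tau_i$. In $\mu X.\varphi$ and $\nu X.\varphi$, the variable, the body and the whole formula have the same type. Applications and projections associate to the left.

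A \emph{sentence} is a closed formula of type $o$. We write $\varphi\{\psi/X\}$ for substitution; $\psi$ will always be closed. The fragment without products is \HFL{} in negation normal form \cite{VV,Lozes}. The fragment using only the type $o$ is the $\mu$-calculus.

\subsection{Standard compositional semantics}

Let $\M=(W,R,V)$ be a Kripke model. Put $D_o=\mathcal P(W)$, let $D_{\tau\to\tau'}$ consist of the monotone maps from $D_\tau$ to $D_{\tau'}$, and interpret product types by products. Each $D_\tau$ is a complete lattice, and joins and meets are computed pointwise.

An \emph{assignment} $s$ gives each variable of type $\tau$ a value in $D_\tau$. A formula $\varphi$ of type $\tau$ has a value $\sem{\varphi}_s\in D_\tau$, which is monotone in $s$. Literals, connectives and modalities are interpreted as in modal logic. Variables, abstractions, applications, tuples and projections have their usual meaning. The values of $\mu X.\psi$ and $\nu X.\psi$ are the least and the greatest fixed point of the map $d\mapsto\sem{\psi}_{s[d/X]}$. For a sentence $\varphi$, we write $\M,w\vDash\varphi$ if $w\in\sem{\varphi}$.

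\subsection{Infinite games}

Fix a finite set $C$ of \emph{colours}. An \emph{arena} is a Kripke model in which every state has a successor and satisfies exactly one of the symbols $p_a$, $a\in C$. This $a$ is the colour of the state. Eloise owns the states that satisfy a further symbol $q$, and Abelard owns the others.

A \emph{winning condition} is a set $\Omega\subseteq C^\omega$. In the game $(\M,w,\Omega)$ the players build a path $w=w_0,w_1,\dots$, where the owner of $w_n$ chooses $w_{n+1}$. Eloise wins if the sequence of colours belongs to $\Omega$, and otherwise Abelard wins. Strategies may depend on the whole history. We write $x\rs n$ for the prefix of length $n$ of a sequence $x$.

For formulae $\varphi_a$ of type $o$, we abbreviate
\[
\Next_a\varphi_a:=\bigvee_{a\in C}\Bigl(p_a\wedge\bigl((q\wedge\Diamond\varphi_a)\vee(\neg q\wedge\Box\varphi_a)\bigr)\Bigr).
\]
At a state of colour $a$, Eloise can ensure that the next state satisfies $\varphi_a$ if this formula is true. If it is false, Abelard can ensure that the next state falsifies $\varphi_a$.

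\section{Bounded game-theoretic semantics}

In the $\mu$-calculus it is enough to keep one clock value for each fixed point subformula. At higher types a fixed point formula can be passed on as an argument and used much later, so several copies with different clock values can be present at once. We therefore write the clock values into the formula.

\subsection{Bounded evaluation games}

A \emph{clocked formula} is a formula in which each occurrence of $\mu$ and $\nu$ carries a superscript, either an ordinal or the symbol $\infty$. We obtain $\varphi^{\Gamma,\Delta}$ from $\varphi$ by putting $\Gamma$ on every $\mu$ and $\Delta$ on every $\nu$, and we let $\varphi^\Gamma:=\varphi^{\Gamma,\Gamma}$. The symbol $\infty$ is needed only in proofs.

Every closed clocked formula of type $o$ can be written uniquely as $\theta\,\bar E$, where $\theta$ is neither an application nor a projection and $\bar E$ is a finite list of closed arguments and indices $[i]$.

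\begin{definition}
The positions of the \emph{evaluation game} on $\M$ are the pairs $(w,\theta)$, where $w\in W$ and $\theta$ is a closed clocked formula of type $o$. The rules are as follows.
\begin{itemize}
\item At a literal the game ends. Eloise wins if the literal holds at $w$, and Abelard wins if it does not.
\item Eloise chooses a disjunct of a disjunction, and Abelard chooses a conjunct of a conjunction.
\item From $(w,\Diamond\psi)$ Eloise, and from $(w,\Box\psi)$ Abelard, moves to a position $(v,\psi)$ with $wRv$.
\item The formula $(\lambda X.\psi)\,\chi\,\bar E$ is replaced by $\psi\{\chi/X\}\,\bar E$.
\item The formula $\langle\psi_i\rangle_{i\in I}[j]\,\bar E$ is replaced by $\psi_j\,\bar E$.
\item At $(\mu^\gamma X.\psi)\,\bar E$, Eloise chooses an ordinal $\delta<\gamma$, and the formula is replaced by $\psi\{\mu^\delta X.\psi/X\}\,\bar E$.
\item At $(\nu^\gamma X.\psi)\,\bar E$, Abelard chooses an ordinal $\delta<\gamma$, and the formula is replaced by $\psi\{\nu^\delta X.\psi/X\}\,\bar E$.
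\end{itemize}
If $\gamma=\infty$ in the last two rules, then no choice is made and $\delta=\infty$. A player who must choose but cannot loses. For a sentence $\varphi$ and an ordinal $\Gamma$, the \emph{$\Gamma$-bounded evaluation game} $(\M,w,\varphi,\Gamma)$ starts at $(w,\varphi^\Gamma)$.
\end{definition}

For a sentence of the $\mu$-calculus this is the game of \cite{HKR}. The copy substituted for $X$ holds the clock value of $X$. The operators inside its body still carry $\Gamma$, which accounts for the resetting of the inner clocks.

\begin{example}\label{ex:stack}
Consider the sentence
\[
\varphi^*:=\Bigl(\nu F.\lambda Y.\mu Z.\bigl((p\wedge\Diamond(F\,Z))\vee(\neg p\wedge\Diamond Y)\bigr)\Bigr)(p\wedge\neg p),
\]
where $F$ has type $o\to o$. Think of $p$ as pushing a new frame onto a stack and of $\neg p$ as popping one. After a push, Abelard lowers his clock and Eloise starts a new one, while the old values are stored in the argument $Z$. After a pop, the stored values are restored and Eloise has to lower hers.
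\end{example}

\begin{proposition}\label{prop:finite}
If all superscripts of $\theta$ are ordinals, then every play from $(w,\theta)$ is finite.
\end{proposition}

\begin{proof}
All superscripts in this proof are ordinals. By recursion on types, call a closed clocked formula $\theta$ \emph{terminating} if all plays from $(w,\theta\bar E)$ are finite whenever $w\in W$, the formula $\theta\bar E$ has type $o$, and the arguments in $\bar E$ are terminating. We show by induction on $\psi$ that $\psi e$ is terminating for every substitution $e$ of terminating formulae for the free variables of $\psi$.

For literals, variables, applications and projections this is immediate. For connectives, modalities, abstractions and tuples, one round leads to a position covered by the induction hypothesis. In the case of an abstraction, $e$ is extended by the first argument in $\bar E$.

Let $\eta\in\{\mu,\nu\}$, and assume the claim for $\psi$. We show by induction on $\gamma$ that $\theta_\gamma:=(\eta^\gamma X.\psi)e$ is terminating. A round from $\theta_\gamma\bar E$ leads to $(\psi e')\bar E$, where $e'$ extends $e$ by sending $X$ to some $\theta_\delta$ with $\delta<\gamma$. The formula $\theta_\delta$ is terminating by the inner induction hypothesis, so $\psi e'$ is terminating by the outer one.
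\end{proof}

\subsection{Game-theoretic semantics}

\begin{definition}
We write $\M,w\Vdash^\Gamma\varphi$ if Eloise has a winning strategy in the game $(\M,w,\varphi,\Gamma)$.
\end{definition}

\begin{example}
In Example~\ref{ex:stack}, suppose that along some path from $w$ the initial frame is never popped and the height of the stack tends to infinity. Eloise follows this path. Whenever she starts a clock, she declares the number of later returns to the new frame, which is finite. She never loses, and the play ends. Hence $\M,w\Vdash^\omega\varphi^*$.
\end{example}

\section{Bounded compositional semantics}

For a monotone map $F$ on a complete lattice and an ordinal $\gamma$, let
\[
F_\mu^\gamma:=\bigvee_{\delta<\gamma}F(F_\mu^\delta)\qquad\text{and}\qquad F_\nu^\gamma:=\bigwedge_{\delta<\gamma}F(F_\nu^\delta).
\]
These are the usual approximants. Let $F_\mu^\infty$ and $F_\nu^\infty$ be the least and the greatest fixed point of $F$.

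\begin{definition}
Clocked formulae are evaluated like ordinary formulae, except that $\sem{\eta^\gamma X.\psi}_s:=F_\eta^\gamma$, where $\eta\in\{\mu,\nu\}$ and $F(d)=\sem{\psi}_{s[d/X]}$. We write $\M,w\vDash^\Gamma\varphi$ if $w\in\sem{\varphi^\Gamma}$.
\end{definition}

The approximants depend monotonically on $F$. Hence values are again monotone in $s$, and abstractions denote monotone maps. Call a position $(w,\theta)$ \emph{favourable} to Eloise if $w\in\sem\theta$, and favourable to Abelard otherwise.

\begin{lemma}\label{lem:step}
Consider a position that is favourable to a player $P$; the superscript $\infty$ is allowed. If the game ends there, then $P$ wins. If it is $P$'s turn, then $P$ can move to a position favourable to $P$. In all other cases, every next position is favourable to $P$.
\end{lemma}

\begin{proof}
This is clear for literals, connectives and modalities. Induction on $\psi$ gives $\sem{\psi\{\chi/X\}}_s=\sem{\psi}_{s[\sem\chi/X]}$ for closed $\chi$. So the rules for abstractions, tuples, $\mu^\infty$ and $\nu^\infty$ preserve the value of the formula. Since joins and meets are pointwise, for an ordinal $\gamma$ we have
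\begin{align*}
\sem{(\mu^\gamma X.\psi)\bar E}&=\bigcup_{\delta<\gamma}\sem{\psi\{\mu^\delta X.\psi/X\}\bar E},\\
\sem{(\nu^\gamma X.\psi)\bar E}&=\bigcap_{\delta<\gamma}\sem{\psi\{\nu^\delta X.\psi/X\}\bar E}.
\end{align*}
This settles the remaining cases, including $\gamma=0$.
\end{proof}

\begin{theorem}\label{thm:equiv}
If all superscripts of $\theta$ are ordinals, then Eloise has a winning strategy from $(w,\theta)$ iff $w\in\sem\theta$. In particular, for every sentence $\varphi$ of \HFLP{} and every ordinal $\Gamma$,
\[
\M,w\vDash^\Gamma\varphi\quad\text{iff}\quad\M,w\Vdash^\Gamma\varphi.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, the player favoured by the initial position can keep all positions favourable and so never loses. By Proposition~\ref{prop:finite}, this strategy is winning.
\end{proof}

It follows that the game gives the standard semantics once $\Gamma$ exceeds the heights of all lattices involved. These heights grow with the types, and iterations can indeed run past $\kappa^+$.

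\begin{example}\label{ex:long}
Let $W$ have infinite cardinality $\kappa$. Since $\mathcal P(W)$ has an antichain of size $2^\kappa$, there are pairwise incomparable sets $A_\xi\subseteq W$ for $\xi\leq\kappa^+$. For $\xi\leq\kappa^++1$, let $d_\xi(B)=W$ if $B\supseteq A_\zeta$ for some $\zeta<\xi$, and let $d_\xi(B)=\emptyset$ otherwise. These maps form a strictly increasing continuous chain in $D_{o\to o}$. The monotone map
\[
F(d):=\bigvee\{d_{\xi+1}\mid \xi\leq\kappa^+,\ d_\xi\leq d\}
\]
satisfies $F_\mu^{\kappa^+}=d_{\kappa^+}\neq F(d_{\kappa^+})$. Thus, for $X$ of type $o\to o$, the $\kappa^+$-bounded value of the closed formula $\lambda Y.\mu X.Y X$ differs from its standard value.
\end{example}

The next theorem shows that no sentence detects such a difference.

\begin{theorem}\label{thm:standard}
Let $\kappa$ be an infinite cardinal, and let every state of $\M$ have at most $\kappa$ successors. For every state $w$ and sentence $\varphi$ of \HFLP{} there is $\Gamma_0<\kappa^+$ such that, for all $\Gamma\geq\Gamma_0$,
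\[
\M,w\vDash\varphi\quad\text{iff}\quad\M,w\Vdash^\Gamma\varphi\quad\text{iff}\quad\M,w\vDash^\Gamma\varphi.
\]
In particular, these equivalences hold for all $\Gamma\geq\kappa^+$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equiv}, it suffices to prove the first equivalence. Let $\Lambda$ be an infinite cardinal larger than the cardinality of $D_\tau$ for every type $\tau$ occurring in $\varphi$. All iterations in these lattices have converged at stage $\Lambda$, so $\sem{\varphi^{\Lambda,\infty}}=\sem\varphi=\sem{\varphi^{\infty,\Lambda}}$.

Suppose that $\M,w\vDash\varphi$. By Lemma~\ref{lem:step}, Eloise has a strategy from $(w,\varphi^{\Lambda,\infty})$ that keeps all positions favourable to her. Plays of this auxiliary game may be infinite, but she loses no finite play. Abelard chooses only conjuncts and successor states in it. Therefore at most $\kappa$ finite sequences of moves are consistent with her strategy. The set $A\subseteq\Lambda$ of ordinals that she chooses in them has some order type $\Gamma_0<\kappa^+$.

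Let $\Gamma\geq\Gamma_0$. Let $\pi$ map $A$ increasingly onto $\Gamma_0$, and put $\pi(\Lambda)=\Gamma$. Then $\pi$ is strictly increasing on $A\cup\{\Lambda\}$. In the game from $(w,\varphi^\Gamma)$, Eloise simulates a play of the auxiliary game. She copies Abelard's choices of conjuncts and states into it and ignores his ordinals. She makes the moves given by her strategy, with each ordinal $\delta$ replaced by $\pi(\delta)$.

The two current positions then differ only in their superscripts. Where the auxiliary formula has $\mu^\gamma$, the actual one has $\mu^{\pi(\gamma)}$, and where the auxiliary formula has $\nu^\infty$, the actual one has $\nu$ with some ordinal. Every rule preserves this relation. So her moves are legal and she never loses. By Proposition~\ref{prop:finite}, she wins.

If $\M,w\nvDash\varphi$, the same argument with $\varphi^{\infty,\Lambda}$ gives Abelard a winning strategy.
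\end{proof}

No single bound $\Gamma<\kappa^+$ works for all these models, even in the $\mu$-calculus. In the model $(\Gamma+1,>)$, the sentence $\mu X.\Box X$ is true at the state $\Gamma$, but it is false there under the $\Gamma$-bounded semantics.

\section{Reducing Borel games to alternating reachability}\label{sec:borel}

In this section we construct a sentence that solves a given Borel game. Its bounded evaluation game then replaces the winning condition by clocks.

\begin{theorem}\label{thm:borel}
For every Borel set $\Omega\subseteq C^\omega$ there is a sentence $\chi_\Omega$ of \HFLP{}, with one occurrence of $\mu$ and one of $\nu$, such that the following holds for every arena $\M$ and state $w$. If $\M,w\vDash\chi_\Omega$, then Eloise has a winning strategy in $(\M,w,\Omega)$. If $\M,w\nvDash\chi_\Omega$, then Abelard has one.
\end{theorem}

\subsection{The sentence}

A \emph{presentation} consists of a countable ordinal $\alpha$ and, for each \emph{node} $\beta\leq\alpha$, a set $\Ch(\beta)\subseteq\beta$ of \emph{children} and a set $B(\beta)\subseteq C^*$ that is closed under extension of words. For $x\in C^\omega$ we define truth values $t_x(\beta)\in\{0,1\}$ by recursion:
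\[
t_x(\beta)=1\quad\text{iff}\quad\text{no prefix of $x$ is in $B(\beta)$, and $t_x(\gamma)=0$ for all $\gamma\in\Ch(\beta)$.}
\]
The presented set is $\{x\mid t_x(\alpha)=1\}$.

Every closed set has a presentation with one node. Given countably many presentations, we can place them one after another and add a last node whose children are their top nodes. This presents the complement of the union. Hence every Borel set has a presentation. Fix one for $\Omega$. By adding unused nodes we may assume that $\alpha$ is infinite, and we fix an enumeration of the nodes below $\alpha$ in order type $\omega$.

The sentence will guess truth values of nodes while it reads the colours. Each node is first guessed to be true, and at that moment a continuation is stored for use if the guess has to be withdrawn. When the guess at $\beta$ is withdrawn, the current data below $\beta$ are kept and the stored data above $\beta$ are restored. Thus the continuation for $\beta$ takes as arguments only continuations for smaller nodes. This is why it can be given a type.

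A \emph{guess} is a finite partial function $\sigma$ from nodes to $\{0,1\}$. We write $\sigma_{<\beta}$ and $\sigma_{>\beta}$ for its restrictions to the nodes below and above $\beta$. For $u\in C^*$, the pair $(u,\sigma)$ has a \emph{conflict} at $\beta$ if $\sigma(\beta)=1$ and either $u\in B(\beta)$ or $\sigma(\gamma)=1$ for some $\gamma\in\Ch(\beta)$.

For $\beta\leq\alpha+1$, let $I_\beta$ be the countable set of pairs $(u,\sigma)$ with $\dom\sigma\subseteq\beta$. By recursion on $\beta$, define
\[
\tau_\beta:=\prod_{(u,\sigma)\in I_\beta}\bigl(\tau_{\gamma_1}\to\dots\to\tau_{\gamma_k}\to o\bigr),
\]
where $\gamma_1<\dots<\gamma_k$ are the nodes at which $\sigma$ has the value $1$. Let $h_\gamma$ and $g_\gamma$ be variables of type $\tau_\gamma$. We write $\bar h_\sigma$ for the list $h_{\gamma_1}\dots h_{\gamma_k}$, and similarly $\bar g_\sigma$.

For $\xi\in\{\alpha,\alpha+1\}$ and a variable $X$ of type $\tau_\xi$, let
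\[
\Psi_\xi:=\bigl\langle\,\lambda\bar h_\sigma.\Next_a\psi_{u,\sigma,a}\,\bigr\rangle_{(u,\sigma)\in I_\xi},
\]
where $\psi_{u,\sigma,a}$ is defined by two cases.
\begin{itemize}
\item If $(u,\sigma)$ has a conflict, let $\beta$ be the least node with a conflict. Put
\[
\psi_{u,\sigma,a}:=h_\beta[ua,\sigma_{<\beta}]\;\bar h_{\sigma_{<\beta}}.
\]
\item Otherwise let $\beta$ be the first node in the enumeration that is not in $\dom\sigma$. Put
\begin{align*}
\psi_{u,\sigma,a}&:=X[ua,\sigma\cup\{\beta\mapsto1\}]\;\bar h_{\sigma_{<\beta}}\;K\;\bar h_{\sigma_{>\beta}},\quad\text{where}\\
K&:=\bigl\langle\,\lambda\bar g_\rho.\,X[v,\rho\cup\{\beta\mapsto0\}\cup\sigma_{>\beta}]\;\bar g_\rho\;\bar h_{\sigma_{>\beta}}\,\bigr\rangle_{(v,\rho)\in I_\beta}.
\end{align*}
\end{itemize}
The continuation $K$ has type $\tau_\beta$, and $\Psi_\xi$ has type $\tau_\xi$. So we obtain a sentence
\[
\chi_\Omega:=(\nu X.\Psi_{\alpha+1})[\varepsilon,\{\alpha\mapsto1\}]\;(\mu X.\Psi_\alpha).
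\]

\subsection{Stages and threads}

Fix $x\in C^\omega$. We describe how $\chi_\Omega$ unfolds along a path with colours $x$. At \emph{stage} $n$ we have a guess $\sigma_n$ and, for each $\beta<\alpha$ with $\sigma_n(\beta)=1$, an earlier stage $c_n(\beta)$ at which the continuation for $\beta$ was stored. Initially $\sigma_0=\{\alpha\mapsto1\}$.
\begin{itemize}
\item If $(x\rs n,\sigma_n)$ has no conflict, then stage $n$ \emph{adds} the first node $\beta$ of the enumeration outside $\dom\sigma_n$. We put $\sigma_{n+1}=\sigma_n\cup\{\beta\mapsto1\}$ and $c_{n+1}=c_n\cup\{\beta\mapsto n\}$. The \emph{parent} of stage $n+1$ is $n$.
\item Otherwise stage $n$ \emph{revises} the least node $\beta$ with a conflict. We put $\sigma_{n+1}(\beta)=0$, and $(\sigma_{n+1},c_{n+1})$ agrees with $(\sigma_n,c_n)$ below $\beta$. If $\beta<\alpha$ and $m=c_n(\beta)$, then it agrees with $(\sigma_m,c_m)$ above $\beta$, and the parent of stage $n+1$ is $m$. If $\beta=\alpha$, then stage $n+1$ has no parent.
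\end{itemize}
Stage $0$ has no parent either. Stage $n$ \emph{belongs} to Abelard if $\sigma_n(\alpha)=1$, and to Eloise if $\sigma_n(\alpha)=0$. A stage and its parent belong to the same player. A \emph{thread} is an infinite sequence of stages, each of which is the parent of the next.

Let us match this with the formula $\chi_\Omega^{\Gamma,\Delta}$. By induction on $n$, after $n$ colours have been read and the forced rounds have been played, the current formula has the form
\[
\theta_n=(\eta^\gamma X.\Psi_\xi)[x\rs n,\sigma_n]\;\bar H.
\]
At Abelard's stages $(\eta,\xi)=(\nu,\alpha+1)$. At Eloise's stages $(\eta,\xi)=(\mu,\alpha)$, and the entry $\alpha\mapsto0$ is omitted from the index. The argument in $\bar H$ for a node $\beta<\alpha$ is the instance of $K$ made at stage $c_n(\beta)$. The argument for $\alpha$, if present, is $\mu^\Gamma X.\Psi_\alpha$.

Let $\delta_n$ be the value chosen when $\theta_n$ is unfolded. This value is put on every copy substituted for $X$, including the copies inside $K$. Hence the superscript $\gamma$ in $\theta_n$ is $\delta_m$ whenever $m$ is the parent of $n$. Therefore, if the player to whom stage $n$ belongs has ordinal clocks,
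\begin{equation}\label{eq:descent}
\delta_n<\delta_m\quad\text{whenever $m$ is the parent of $n$.}
\end{equation}

A guess is \emph{correct below} $\beta$ if it agrees with $t_x$ at all nodes below $\beta$ in its domain. By the definition of $t_x$, such a guess has no conflict below $\beta$ with any prefix of $x$. A guess is \emph{correct} if it is correct below $\alpha+1$. The key fact is that a least wrong guess of the value $1$ is eventually withdrawn on correct grounds.

\begin{lemma}\label{lem:revise}
Suppose that $\sigma_n$ is correct below $\beta$, that $\sigma_n(\beta)=1$ and that $t_x(\beta)=0$. Then some stage $r\geq n$ revises $\beta$ and satisfies the following condition:
\begin{itemize}
\item[$(\star)$] $\sigma_r$ is correct below $\beta$, it extends $\sigma_n$ below $\beta$, $\sigma_r(\beta)=1$, and $c_r(\beta)=c_n(\beta)$ if $\beta<\alpha$.
\end{itemize}
\end{lemma}

The lemma is proved in full in the appendix, by induction on $\beta$. The induction hypothesis lets us skip the intervals during which a guess below $\beta$ is wrong. A finite injury argument on the remaining stages then shows that a conflict at $\beta$ must appear.

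\begin{lemma}\label{lem:thread}
If $x\in\Omega$, there is a thread belonging to Abelard. If $x\notin\Omega$, there is a thread belonging to Eloise.
\end{lemma}

\begin{proof}
Some stage has a correct guess. If $x\in\Omega$, this is stage $0$. Otherwise apply Lemma~\ref{lem:revise} with $n=0$ and $\beta=\alpha$, and take stage $r+1$.

Next, every stage $m$ with a correct guess is the parent of another such stage. It has no conflict, so it adds some node $\beta$. If $t_x(\beta)=1$, take stage $m+1$. Otherwise apply Lemma~\ref{lem:revise} to $\beta$ and $n=m+1$. We get a stage $r$ that revises $\beta$ with $c_r(\beta)=m$, so $m$ is the parent of $r+1$. The guess $\sigma_{r+1}$ is correct below $\beta$ by $(\star)$, it is correct at $\beta$, and it agrees with $\sigma_m$ above $\beta$.

Thus there is a thread of stages with correct guesses. All of them give $\alpha$ the value $t_x(\alpha)$, so they belong to the stated player.
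\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borel}]
Suppose that $\M,w\vDash\chi_\Omega$. Choose $\Lambda$ as in the proof of Theorem~\ref{thm:standard}, so that $w\in\sem{\chi_\Omega^{\Lambda,\infty}}$. By Lemma~\ref{lem:step} and the meaning of $\Next$, Eloise can choose her moves in the arena, and ordinals $\delta_n$ at her stages, so that $w_n\in\sem{\theta_n}$ for all $n$, whatever moves Abelard makes. Let $x$ be the colour sequence of such a play. By \eqref{eq:descent}, no thread belongs to Eloise. By Lemma~\ref{lem:thread}, $x\in\Omega$.

If $\M,w\nvDash\chi_\Omega$, then Abelard starts from $\chi_\Omega^{\infty,\Lambda}$ and maintains $w_n\notin\sem{\theta_n}$. No thread belongs to him, and hence $x\notin\Omega$.
\end{proof}

In particular, Borel games on $\omega$ are determined. To see this, code $y\in\omega^\omega$ by the word $10^{y(0)}10^{y(1)}1\cdots$. This map is a homeomorphism onto a $G_\delta$ set, so it takes Borel sets to Borel sets. The letter with index $n$ of the code depends only on $y\rs n$, and we use it as the colour of the node $y\rs n$ in the game tree. The transfinitely iterated power sets that any proof of Borel determinacy needs \cite{Friedman} appear here as the lattices $D_{\tau_\beta}$.

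Stripped of its bookkeeping rounds, the bounded evaluation game of $\chi_\Omega$ becomes the following \emph{clock game}. In round $n$, the player to whom stage $n$ belongs declares an ordinal $\delta_n<\Gamma$, and loses at once if \eqref{eq:descent} fails. Then the owner of the current state moves. Whose stage it is, and which stage is its parent, depends only on the colours seen so far.

\begin{corollary}\label{cor:clock}
Let $\Omega$ be Borel, let $\kappa$ be infinite, and let every state of the arena $\M$ have at most $\kappa$ successors. All plays of the clock game are finite. For every $\Gamma\geq\kappa^+$, the clock game from $w$ has the same winner as $(\M,w,\Omega)$.
\end{corollary}

\begin{proof}
An infinite play would contain a thread by Lemma~\ref{lem:thread}, and hence an infinite descending sequence of ordinals. The strategy in the proof of Theorem~\ref{thm:borel} supplies the winner with ordinals satisfying \eqref{eq:descent}, and these depend only on the path played so far. At most $\kappa$ ordinals occur, so they can be mapped increasingly into $\kappa^+$. With the new values, the winner never loses the clock game.
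\end{proof}

\section{The limits of bounded semantics}

In the games above, an ordinal is only compared with one earlier ordinal of the same player. We now allow much more general rules and show that they do not handle analytic-hard or coanalytic-hard conditions.

A \emph{record} is a finite sequence whose entries are colours, announced natural numbers and declared ordinals, each marked with its kind. Its \emph{pattern} is obtained by replacing each declared ordinal by its rank in the finite set of ordinals declared. There are countably many patterns.

\begin{definition}
A \emph{clocking scheme} $S$ assigns to each pattern one of the following instructions:
\begin{itemize}
\item stop, with a specified winner;
\item a specified player announces a natural number, which is recorded;
\item a specified player declares an ordinal, which is recorded;
\item the colour of the current state is recorded, and its owner moves to a successor.
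\end{itemize}
We require that no infinite sequence of entries follows the instructions. For $\Gamma>0$, the game $S(\M,w,\Gamma)$ starts at $w$ with the empty record, and all declared ordinals must be below $\Gamma$. Its plays are finite, so it is determined.

The scheme is \emph{correct} for $\Omega$ if, for every arena $\M$ and state $w$, and for all sufficiently large $\Gamma$, the winner of $S(\M,w,\Gamma)$ has a winning strategy in $(\M,w,\Omega)$.
\end{definition}

The clock game of Corollary~\ref{cor:clock} is a correct scheme. In general a scheme need not be computable, it may compare ordinals of different players, and the meaning of ``sufficiently large'' may depend on the arena in any way.

Call $\Omega$ \emph{coanalytic-hard} if every coanalytic subset of $\omega^\omega$ is a continuous preimage of $\Omega$, and define \emph{analytic-hard} likewise. We use two theorems on sharps.
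\begin{itemize}
\item[(H)] If all coanalytic games on $\omega$ are determined, then every real has a sharp (Harrington \cite{Harrington}).
\item[(M)] If every real has a sharp, then every game on $\omega$ whose payoff is a finite Boolean combination of coanalytic sets is determined (Martin; see \cite{DuBose}).
\end{itemize}
The other facts used below, such as $\Sigma^1_1$-boundedness and the absoluteness theorems of L\'evy and Shoenfield, can be found in \cite{Jech,Kechris}.

\begin{theorem}\label{thm:limit}
No analytic-hard or coanalytic-hard winning condition has a correct clocking scheme.
\end{theorem}

\begin{proof}
By exchanging the players, it suffices to treat a coanalytic-hard $\Omega$. Suppose that $S$ is correct for it. We construct an arena in which Eloise loses every infinite play but wins the clocked game for arbitrarily large $\Gamma$. All arenas in the proof are trees, and we omit their roots from the notation.

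\medskip\noindent
\emph{Step 1: determinacy.} For each coanalytic $A\subseteq\omega^\omega$ there is a map $f\colon\omega^{<\omega}\to C$ such that
\[
y\in A\quad\text{iff}\quad\hat f(y):=f(y\rs0)f(y\rs1)\cdots\in\Omega.
\]
Indeed, consider the sequences over $\omega\cup\{\#\}$ that become elements of $A$ when the symbols $\#$ are deleted. They form a coanalytic set, which has a continuous reduction to $\Omega$. Feed $y$ to this reduction. After $n$ letters of $y$, insert enough symbols $\#$ to determine the output letter with index $n$, which is possible by continuity. Let $f(y\rs n)$ be that letter.

Colour the tree $\omega^{<\omega}$ by $f$ and let the players move alternately. Since $S$ is correct, one of them has a winning strategy in the infinite game on this arena. So all coanalytic games are determined. By (H) and (M), so are all games whose payoff is a finite Boolean combination of coanalytic sets.

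\medskip\noindent
\emph{Step 2: arenas won by Eloise.} Let $y\in\omega^\omega$ code the linear order $<_y$ on $\omega$ in which $n$ lies above exactly $\min(y(n),n)$ of the numbers $0,\dots,n-1$. A prefix $s$ of length $n$ determines the restriction $<_s$ of this order to $\{0,\dots,n-1\}$. Let $\WO$ be the coanalytic set of codes of well-orders, and let $|y|$ be the order type of $y\in\WO$. Note that $y\notin\WO$ if $y$ is eventually $0$. From now on, $f$ is the map of Step 1 for $A=\WO$.

For an infinite ordinal $\alpha$, let $\mathcal U_\alpha$ be the tree of pairs $(s,e)$, where $s\in\omega^{<\omega}$ and $e$ embeds $<_s$ into $\alpha$. It has no leaves. Give $(s,e)$ the colour $f(s)$, and give all states to Abelard. Every infinite path from the root has colours $\hat f(y)$ for some $y\in\WO$. Hence Eloise wins $S(\mathcal U_\alpha,\Gamma)$ for all sufficiently large $\Gamma$.

Let $T_\Gamma$ be the well-founded tree of all records that follow $S$ and have their ordinals below $\Gamma$. Let $P(\alpha,\xi)$ state that there exist
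\begin{itemize}
\item an ordinal $\Gamma$ with $\alpha\leq\Gamma<\xi$,
\item a winning strategy for Eloise in $S(\mathcal U_\alpha,\Gamma)$, and
\item a map $T_\Gamma\to\xi$ that strictly decreases when a record is properly extended.
\end{itemize}
For each infinite $\alpha$ this holds for some $\xi$, and then for all larger ones. The existence of $\xi$ is a $\Sigma_1$ statement about $\alpha$, $S$ and $f$. So, by L\'evy absoluteness, a countable $\alpha$ has a countable such $\xi$.

For $y,z\in\WO$, the statement $P(|y|,|z|)$ is equivalent to a $\Sigma^1_1$ formula $Q(y,z)$ with parameters $S$ and $f$. It uses $<_y$ for $\alpha$ and a proper initial segment of $<_z$ for $\Gamma$, and it asserts the existence of an embedding of the former into the latter, of the strategy and of the map. That the strategy is winning is an arithmetical condition here, as it concerns finite plays only.

\medskip\noindent
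\emph{Step 3: a continuous bound.} Consider the game on $\omega$ in which player I produces $y$, player II produces $z$, and II wins iff
\[
y\notin\WO\quad\text{or}\quad\bigl(z\in\WO\text{ and }Q(y,z)\bigr).
\]
It is determined by Step 1. A winning strategy for I would produce only elements of $\WO$. By $\Sigma^1_1$-boundedness, their order types would lie below some countable $\alpha_0$. Player II would then defeat it by playing any $z\in\WO$ such that $P(\alpha,|z|)$ holds for all infinite $\alpha<\alpha_0$.

So II has a winning strategy. It gives a length-preserving monotone map $h$ on $\omega^{<\omega}$ whose extension to $\omega^\omega$ satisfies
\begin{equation}\label{eq:bound}
h(y)\in\WO\text{ and }Q(y,h(y))\quad\text{for all }y\in\WO.
\end{equation}
This is a $\Pi^1_2$ statement. By Shoenfield absoluteness it remains true in every forcing extension.

\medskip\noindent
\emph{Step 4: an arena won by Abelard.} In the arena $\mathcal N$, Eloise owns all states, and she tries to build a real $y$ together with a descending sequence in $<_{h(y)}$. The states are the pairs $(s,b)\in\omega^n\times\omega^n$, $n\in\omega$, that are reachable from the empty pair as follows. Call $(s,b)$ \emph{spoiled} if there is $i$ with $i+1<n$ such that $b(i),b(i+1)<n$ and $b(i+1)<_{h(s)}b(i)$ fails. The only successor of a spoiled state is $(s0,b0)$, which is spoiled again. The successors of any other state are all pairs $(sj,bk)$ with $j,k\in\omega$. The colour of $(s,b)$ is $f(s)$.

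On an infinite path $(y,b)$, either $y$ is eventually $0$ or $b$ descends in $<_{h(y)}$. In both cases $y\notin\WO$, in the second case by \eqref{eq:bound}. Thus Eloise loses every play of $(\mathcal N,\Omega)$. By correctness there is an infinite $\alpha$ such that Abelard wins $S(\mathcal N,\Gamma)$ for all $\Gamma\geq\alpha$.

\medskip\noindent
\emph{Step 5: the contradiction.} Pass to a forcing extension in which $\alpha$ is countable. The trees $\mathcal U_\alpha$, $\mathcal N$ and $T_\Gamma$ do not change, and each $T_\Gamma$ stays well-founded. So Abelard's winning strategies in the games $S(\mathcal N,\Gamma)$ remain winning.

In the extension, take $y\in\WO$ with $|y|=\alpha$, and let $z=h(y)$. By \eqref{eq:bound}, there are an ordinal $\Gamma\geq\alpha$, a winning strategy for Eloise in $S(\mathcal U_\alpha,\Gamma)$, and a map $r\colon T_\Gamma\to\omega$ that decreases in $<_z$ when a record is properly extended.

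Eloise now plays $S(\mathcal N,\Gamma)$. She imagines a play of $S(\mathcal U_\alpha,\Gamma)$ in which Abelard follows the path given by $y$ and the isomorphism from $<_y$ to $\alpha$. She copies his announcements and declarations into that play and takes her own from her strategy. For her move with index $n$ in $\mathcal N$, she appends $y(n)$ to $s$ and $r(t)$ to $b$, where $t$ is the current record. The records grow, so $b$ descends in $<_z$ and no state is spoiled. The colours in both plays follow $\hat f(y)$, and so both plays have the same record. Hence she wins $S(\mathcal N,\Gamma)$, contrary to Step 4.
\end{proof}

\begin{corollary}\label{cor:exact}
Assume projective determinacy. A set $\Omega\subseteq C^\omega$ has a correct clocking scheme if and only if it is Borel.
\end{corollary}

\begin{proof}
One direction is Corollary~\ref{cor:clock}. Conversely, let $S$ be correct for $\Omega$. We first show that $\Omega$ is projective. For $x\in C^\omega$, let $\M_x$ be the arena consisting of one path with colours $x$. From some least ordinal $\alpha_x$ on, the winner of $S(\M_x,\Gamma)$ is constant, and it is Eloise iff $x\in\Omega$. Winners of well-founded games are absolute, so $\alpha_x$ is definable in $L[S,x]$ from $S$ and $x$. By (H) the sharp of $(S,x)$ exists, and hence $\alpha_x$ is countable. Thus $x\in\Omega$ iff Eloise wins $S(\M_x,\Gamma)$ for all sufficiently large countable $\Gamma$. This is a projective condition.

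Wadge's lemma therefore applies to $\Omega$ and a complete coanalytic set. It says that $\Omega$ is coanalytic-hard or analytic, and Theorem~\ref{thm:limit} excludes the first case. Dually, $\Omega$ is coanalytic. By Suslin's theorem, it is Borel.
\end{proof}

\section{Conclusion and future directions}

The bounded \GTS{} of \cite{HKR} extends to fixed points of all types built from functions and countable products, with the same clock bound on infinite models. The extension handles every Borel winning condition, and under projective determinacy no clocking scheme handles any other.

We do not know whether the determinacy assumption can be removed from Corollary~\ref{cor:exact}. The proof of Theorem~\ref{thm:limit} also relies on correctness at all large ordinals, as in \cite{HKR}. It says nothing about schemes that are required to be correct only at cardinals, and it would be interesting to classify those. Finally, our sentences use one level of types for each node of a presentation. We have not tried to find the smallest types that suffice for a given transfinite Borel rank.

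\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:revise}]
We use induction on $\beta$, for all $n$ simultaneously. Call a stage $r\geq n$ \emph{good} if it satisfies $(\star)$. Stage $n$ is good. Suppose, for a contradiction, that no good stage revises $\beta$. A good stage has no conflict below $\beta$, since its guess is correct there. So it has no conflict at $\beta$ either, for otherwise it would revise $\beta$.

We construct good stages $n=r_0<r_1<\cdots$. Given $r_i$, let $\gamma_i$ be the node that it adds or revises. Then $\gamma_i\neq\beta$, and a revised node must lie above $\beta$. There are three cases.

\begin{itemize}
\item Suppose that $\gamma_i>\beta$. Nothing changes at or below $\beta$, so $r_{i+1}:=r_i+1$ is good.

\item Suppose that $\gamma_i<\beta$ is added and $t_x(\gamma_i)=1$. The new value is correct, so $r_{i+1}:=r_i+1$ is good.

\item Suppose that $\gamma_i<\beta$ is added and $t_x(\gamma_i)=0$. The induction hypothesis, applied to $\gamma_i$ and stage $r_i+1$, gives a stage $r$ that revises $\gamma_i$ with $c_r(\gamma_i)=r_i$. Put $r_{i+1}:=r+1$. Below $\gamma_i$, the guess $\sigma_{r_{i+1}}$ is correct and extends $\sigma_{r_i}$. At $\gamma_i$ it has the correct value $0$. Above $\gamma_i$, the pair $(\sigma_{r_{i+1}},c_{r_{i+1}})$ agrees with $(\sigma_{r_i},c_{r_i})$. So $r_{i+1}$ is good.
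\end{itemize}

Order the possible entries of a guess by $\text{undefined}<1<0$. In each case, from $\sigma_{r_i}$ to $\sigma_{r_{i+1}}$,
\begin{equation}\label{eq:lex}
\text{the entry at $\gamma_i$ increases, and no entry below $\gamma_i$ decreases.}
\end{equation}

No prefix of $x$ lies in $B(\beta)$, since otherwise all sufficiently late stages $r_i$ would have a conflict at $\beta$. As $t_x(\beta)=0$, there is therefore a child $\gamma^*\in\Ch(\beta)$ with $t_x(\gamma^*)=1$. If $\gamma^*$ were in the domain of some $\sigma_{r_i}$, it would have the value $1$ by correctness, and there would be a conflict at $\beta$. So $\gamma^*$ is in none of these domains. Hence each node added at a stage $r_i$ comes no later than $\gamma^*$ in the enumeration, and there are only finitely many such nodes.

We next bound the nodes that are revised. Let $J:=\{0,\dots,n-1\}\cup\{r_i\mid i\in\omega\}$. We claim that all values of $c_{r_i}$ at nodes above $\beta$ lie in $J$. This holds for $i=0$, because the values of $c_n$ are below $n$. In the second and third case above, these values do not change. In the first case, adding a node introduces only the value $r_i$, and revising $\alpha$ introduces none. Revising $\gamma_i<\alpha$ introduces values of $c_m$ at nodes above $\gamma_i$, where $m=c_{r_i}(\gamma_i)\in J$. If $m<n$, these values are below $n$. If $m=r_j$, then $j<i$ and they lie in $J$ by induction. This proves the claim.

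A node $\gamma<\alpha$ that is revised at a stage $r$ was added at stage $c_r(\gamma)$. By the claim, every node revised at a stage $r_i$ is therefore either $\alpha$ or a node added at a stage in $J$. Only finitely many nodes are added at stages in $J$. Thus the set $D:=\{\gamma_i\mid i\in\omega\}$ is finite.

Compare the restrictions of guesses to $D$ lexicographically, with smaller nodes more significant. By \eqref{eq:lex}, the restrictions of $\sigma_{r_0},\sigma_{r_1},\dots$ increase strictly. But there are at most $3^{|D|}$ of them, a contradiction.
\end{proof}

\end{document}
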